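# THE LIMITS OF CUSTOMER AGGREGATION IN DISTRIBUTION MODELING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geoffrion bounded the error caused by merging the customers of a capacitated distribution model into zones. We ask how far his bound can be improved if the reduced model may have any customers whatever. The number $K$ of candidate facilities is fixed, all links are allowed, and a bound must hold, as his does, for all facility costs and throughput limits. Let $G_H$ be the least value of his bound over partitions into $H$ zones. For **every** instance, every model with $H$ customers has error $\Omega(G_H/H)$, while some $2H$ of the original customers, with adjusted demands, have error $O((G_H/H)(\log 2H)^{K-3/2})$. The logarithm can be dropped for $K=2$, and some power of it is necessary for each $K\ge3$. For bounded unit costs and total demand, the worst-case error of the best $H$-customer model has exact order $H^{-K/(K-1)}$, whereas pro rata merging cannot guarantee better than order $H^{-2/(K-1)}$.

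---

A modeler who must replace thousands of customers by a few hundred would like to know how much accuracy has to be lost. Geoffrion [6] gave an upper estimate. He merged customers pro rata by demand, bounded the error of each zone, and added the bounds. He also proposed tracing the tradeoff between this sum and the number of zones by clustering. There are two ways in which one might do better: errors in different zones need not accumulate, and a small model need not come from merging. We show that, for a fixed number of facilities, the total available gain is essentially a factor equal to the number of zones. This holds instance by instance, up to a logarithmic factor and a doubling of the model size.

Zipkin [18] developed related bounds for network problems, and [5] surveys the later literature. Cancellation of errors was exploited for rectilinear 1-median problems in [4]. Reweighted subsets of customers are now studied as *coresets*. For $k$-median on a line, Har-Peled and Kushal [8] observed that only a few zones err at once, and Huang et al. [9] gave a matching worst-case example. These are the closest precedents for our case $K=2$. For capacitated problems the closest work is that of Prabhu et al. [13], who also compare dual objectives, subtract a reference point in each zone, and preserve zone demands. Their sampling error falls as the inverse square root of the model size. Their dependence on the number of facilities is polynomial, which ours is not. The exponent in our bounded-cost theorem also occurs for the Euclidean 1-median in dimension $K-1$ [1]. We know of no earlier two-sided estimate, valid for each instance, of the error of the best small capacitated model.

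## 1. Main Results

There are $K\ge2$ candidate facilities, each allowed to serve every customer. A *demand system* $\mu$ is a finite list of customers $l$, with demands $q_l>0$ and unit cost vectors $c_l=(c_{kl})_k\in\mathbb R^K$. The model of [6] is

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{kl}q_lc_{kl}y_{kl}+\sum_kF_k\Big(\sum_lq_ly_{kl},\,z_k\Big)\\
\text{subject to}\quad&\sum_ky_{kl}=1,\quad\text{all }l,\\
&\underline v_kz_k\le\sum_lq_ly_{kl}\le\bar v_kz_k,\quad\text{all }k,\\
&y\ge0,\qquad z\in Z\subseteq\{0,1\}^K .
\end{aligned}\tag{1}
$$

We call $(F_k,\underline v_k,\bar v_k,Z)$ the *facility data*. The $F_k$ are arbitrary real functions bounded below. Write $v[\mu]$ for the infimum in (1).

A *surrogate* for $\mu$ is any demand system $\nu$ with the same total demand. (With unequal totals, some facility data would make just one of the two models feasible.) Its error, $\operatorname{err}(\nu)$, is the least $\epsilon$ for which there is a constant $\kappa$ such that

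$$
v[\mu]\le v[\nu]+\kappa\le v[\mu]+\epsilon\qquad\text{for all facility data.}\tag{2}
$$

The constant $\kappa$ affects no decision and can be absorbed into the unit costs of $\nu$. Define

$$
\sigma_H=\inf\{\operatorname{err}(\nu):\ \nu\text{ is a surrogate with at most }H\text{ customers}\}.
$$

Pro rata aggregation replaces each zone $L$ by one customer having the zone's total demand and its demand-weighted mean cost vector $a_L$. Geoffrion proved (2), with $\kappa=0$, for $\epsilon=\sum_L\epsilon_L$, where

$$
\epsilon_L=\sum_{l\in L}q_l\max_k\,(a_{Lk}-c_{kl}).\tag{3}
$$

Let $G_H$ be the least value of $\sum_L\epsilon_L$ over partitions into at most $H$ zones. His theorem gives $\sigma_H\le G_H$. Our first result limits every possible improvement.

**Theorem 1 (Error Floor).** For every demand system and every $H\ge1$,

$$
\sigma_H\ \ge\ 818^{-K}\,\frac{G_H}{H}.
$$

A simple kind of surrogate comes close to this floor. A *reweighted sample* keeps some of the original customers, with their true unit costs, and assigns them new demands with the same total. Throughout, $C$ denotes a positive constant that depends only on $K$ and may change from line to line. Put

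$$
\lambda(M)=1\quad(K=2),\qquad\lambda(M)=(\log_2 2M)^{K-3/2}\quad(K\ge3).
$$

**Theorem 2 (Reweighting).** Let the customers be partitioned into $H$ zones with $\sum_L\epsilon_L=G$. For every integer $M\ge1$ there is a reweighted sample $\nu$ with at most $H+M$ customers that preserves the demand of each zone and satisfies

$$
\operatorname{err}(\nu)\le C\,\lambda(M)\,\frac GM .
$$

Neither the number of original customers nor the range of their costs and demands enters this estimate. Taking $M=H$ gives, for every demand system,

$$
\frac{\sigma_{2H}}{C\lambda(H)}\ \le\ \frac{G_H}{H}\ \le\ C\,\sigma_H.\tag{4}
$$

The error also controls decisions. Take an $\epsilon$-optimal solution of the surrogate model, keep its $z$ and its facility throughputs, and assign the original customers by solving one transportation problem. The result is feasible and $(\epsilon+\operatorname{err}(\nu))$-optimal in (1). This step takes the place of pro rata disaggregation.

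All proofs are in the Appendix.

## 2. A Numerical Illustration

Consider three facilities and 100 towns. Town $i$ has two customers, each with demand 1 and with the following unit costs.

| | Facility 1 | Facility 2 | Facility 3 |
|---|---|---|---|
| First customer | 1 | 0 | $1000\,i$ |
| Second customer | 1 | 2 | $1000\,i$ |

Make each town a zone. Then (3) equals 1 in every zone, and the total bound is 100. This bound is attained. Close facility 3 and give each of the others a throughput of 100. The true optimum is 100 and the aggregated optimum is 200. When only one facility is open, the two optima agree.

Now keep the first customer of each odd town and the second customer of each even town, all with demand 2. This model also has 100 customers, but its error is at most 2.

To see why, charge a price $u_k$ per unit of throughput at facility $k$ and let each customer choose its cheapest facility. Let $g_i$ be the amount by which the second customer of town $i$ pays more than the first. For all prices,

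$$
0\le g_1\le g_2\le\dots\le g_{100}\le2 .
$$

The sample therefore pays more than the full system by $(g_2-g_1)+\dots+(g_{100}-g_{99})$, a number in $[0,2]$. Lemma 1 of the Appendix converts this into (2). Theorem 2 arranges such cancellation for arbitrary data.

## 3. Necessity of the Logarithm

For two facilities, (4) has no logarithm. With three or more, one is needed.

**Theorem 3 (Logarithmic Loss).** Let $K\ge3$. Put $\beta=3/2$ if $K=3$ and $\beta=K-2$ if $K\ge4$. The following hold for all sufficiently large $H$.

(a) Some demand system with $G_H>0$ satisfies

$$
\sigma_{2H}\ge C^{-1}(\log H)^{\beta-1}\,G_H/H .
$$

(b) If $K=3$, there is a demand system with $G_H>0$ for which every reweighted sample of at most $2H$ customers has error at least

$$
C^{-1}(\log H)^{3/2}\,G_H/H .
$$

Thus Theorem 2 with $M=H$ has the exact order for three facilities. In general, the best exponent of the logarithm in (4) lies between $K-3$ and $K-3/2$. The statements for $K=3$ use a recent theorem of Wei [16].

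## 4. The Case of Bounded Unit Costs

If the error is measured against the range of the unit costs, the worst case can be determined without logarithmic loss.

**Theorem 4 (Bounded Costs).** Consider demand systems with total demand 1 and all $c_{kl}\in[0,1]$, and let $H\ge1$.

(a) Each has a reweighted sample with at most $H$ customers and error at most $CH^{-K/(K-1)}$.

(b) There is one for which

- $G_H\ge C^{-1}H^{-1/(K-1)}$;
- every pro rata aggregation into at most $H$ zones has error at least $C^{-1}H^{-2/(K-1)}$;
- every surrogate with at most $H$ customers has error at least $C^{-1}H^{-K/(K-1)}$.

Accuracy $\epsilon$ therefore requires $\Theta(\epsilon^{-1+1/K})$ customers in the worst case, which is $o(1/\epsilon)$ for every fixed $K$. Pro rata aggregation can require order $\epsilon^{-(K-1)/2}$ zones, and certification by (3) can require order $\epsilon^{-(K-1)}$. The sample in (a) is a basic solution of an explicit linear system.

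## 5. Extension to a Two-Stage Model

In the two-stage model of [6, Sec. 5], sources supply the facilities. The least cost of doing so is a function of the facility throughputs alone, with value $+\infty$ when they cannot be supplied. It can be added to the facility costs in the proof of Lemma 1. Conversely, one free source with unlimited supply gives back (1). Hence $\operatorname{err}(\nu)$ is the same for both models, and all four theorems carry over.

## 6. Consequences for Design by Clustering

For a cost vector $x$, put

$$
\|x\|=\max_kx_k-\min_kx_k.\tag{5}
$$

This is a norm on the $(K-1)$-dimensional space of cost vectors modulo constants. Inequalities (A1) and (A2) below show that the optimal weighted $H$-median cost in this norm lies between $G_H$ and $KG_H$.

One may therefore form zones by any constant-factor $H$-median method and then apply Theorem 2. The resulting $2H$ customers have error at most $C\lambda(H)\sigma_H$. In this sense Geoffrion's clustering criterion is the right one, even where his bound overstates the attainable error by a factor of about $H$.

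Two limitations remain. First, our constants grow rapidly with $K$, so the results concern rates for a fixed list of facilities. Second, the exact logarithmic exponent in (4) is open for $K\ge3$. The lower bound for box discrepancy in higher dimensions [17] suggests that Theorem 2 is sharp for reweighted samples for all $K$. We do not prove this.

## References

1. Afshani, P., and C. Schwiegelshohn, "Optimal Coresets for Low-Dimensional Geometric Median," *ICML*, 2024.
2. Busemann, H., "A Theorem on Convex Bodies of the Brunn–Minkowski Type," *Proc. Nat. Acad. Sci. USA*, 35 (1949).
3. Dadush, D., A. Nikolov, K. Talwar and N. Tomczak-Jaegermann, "Balancing Vectors in Any Norm," *FOCS*, 2018.
4. Francis, R.L., T.J. Lowe, M.B. Rayco and A. Tamir, "Exploiting Self-Canceling Demand Point Aggregation Error for Some Planar Rectilinear Median Location Problems," *Naval Research Logistics*, 50 (2003).
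5. Francis, R.L., T.J. Lowe, M.B. Rayco and A. Tamir, "Aggregation Error for Location Models: Survey and Analysis," *Annals of Operations Research*, 167 (2009).
6. Geoffrion, A.M., "Customer Aggregation in Distribution Modeling," Working Paper 259, Western Management Science Institute, UCLA, 1976.
7. Gonzalez, T.F., "Clustering to Minimize the Maximum Intercluster Distance," *Theoretical Computer Science*, 38 (1985).
8. Har-Peled, S., and A. Kushal, "Smaller Coresets for k-Median and k-Means Clustering," *Discrete & Computational Geometry*, 37 (2007).
9. Huang, L., R. Huang, Z. Huang and X. Wu, "On Coresets for Clustering in Small Dimensional Euclidean Spaces," arXiv:2302.13737.
10. Lovász, L., J. Spencer and K. Vesztergombi, "Discrepancy of Set-Systems and Matrices," *European Journal of Combinatorics*, 7 (1986).
11. Matoušek, J., A. Nikolov and K. Talwar, "Factorization Norms and Hereditary Discrepancy," *International Mathematics Research Notices*, 2020.
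12. Nikolov, A., "Tighter Bounds for the Discrepancy of Boxes and Polytopes," arXiv:1701.05532.
13. Prabhu, M., C. Schwiegelshohn, S. Shyam and E. Waingarten, "Coresets for Capacitated Clustering via Dual Concentration," arXiv:2611.09600.
14. Reis, V., and T. Rothvoss, "Linear Size Sparsifier and the Geometry of the Operator Norm Ball," *SODA*, 2020.
15. Reis, V., and T. Rothvoss, "Vector Balancing in Lebesgue Spaces," arXiv:2007.05634.
16. Wei, Z., "Tight Bounds for Tusnády's Problem in the Plane," arXiv:2610.08130.
17. Wengiel, N., "Resolving Tusnády's Problem," arXiv:2611.06998.
18. Zipkin, P.H., "Bounds for Aggregating Nodes in Network Problems," *Mathematical Programming*, 19 (1980).

## APPENDIX: PROOFS OF THE THEOREMS

Put $d=K-1$ and $\phi(x)=\min_kx_k$. Let $\mathbf 1$ be the all-ones vector, $\mathbf 1_J$ the indicator vector of $J$, and $\mathbf 1_k$ the $k$th unit vector. The oscillation, $\operatorname{osc}$, of a function is its supremum minus its infimum. For prices $u\in\mathbb R^K$ define

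$$
\Phi_\mu(u)=\sum_lq_l\,\phi(c_l+u).
$$

We begin with a standard consequence of duality (compare [13, Lemma 4.3]).

**Lemma 1 (Price Form).** $\operatorname{err}(\nu)=\operatorname{osc}(\Phi_\nu-\Phi_\mu)$.

*Proof.* For a throughput vector $b\ge0$ summing to the total demand, let $T_\mu(b)$ be the least transportation cost. Then $v[\mu]$ is the infimum of $T_\mu(b)+\sum_kF_k(b_k,z_k)$ over a set of pairs $(b,z)$ that is the same for $\mu$ and $\nu$. Suitable facility data force any prescribed $b$. Thus (2) is equivalent to

$$
T_\mu\le T_\nu+\kappa\le T_\mu+\epsilon .
$$

These inequalities also give the assertion about decisions in Sec. 1. By linear programming duality,

$$
\Phi_\mu(u)=\min_b\,[T_\mu(b)+u\cdot b],\qquad T_\mu(b)=\max_u\,[\Phi_\mu(u)-u\cdot b].
$$

Hence the inequalities hold for $T$ exactly when they hold for $\Phi$. ∎

Two estimates relate (3) to the norm (5). For any $s\in\mathbb R^K$ we have $\max_k(a_{Lk}-c_{kl})\le\max_k(a_{Lk}-s_k)+\max_k(s_k-c_{kl})$. Apply convexity of the maximum to the first term on the right, and sum over $L$ with weights $q_l$. This gives

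$$
\epsilon_L\le\sum_{l\in L}q_l\|c_l-s\|.\tag{A1}
$$

Next, for $l\in L$ put $p_l=c_l-a_L+\max_k(a_{Lk}-c_{kl})\,\mathbf 1$. Then $p_l\ge0$ and $\sum_{l\in L}q_lp_l=\epsilon_L\mathbf 1$, so

$$
\sum_{l\in L}q_l\|c_l-a_L\|\le\sum_{l\in L}q_l|p_l|_1=K\epsilon_L.\tag{A2}
$$

### The error floor

As in classical lower bounds for quadrature, we test the surrogate on a function that vanishes at its customers. The building block is the *tent* $\Theta_{a,r}(x)=(r-\|x-a\|)_+$, where $r\ge0$.

If $t_0$ is below every coordinate of $x$, then

$$
\phi(x)=t_0+\int_{t_0}^\infty\prod_k1[t<x_k]\,dt.\tag{A3}
$$

Taking a forward difference of step $r$ in every coordinate gives the length of $\bigcap_k[x_k,x_k+r)$, which is $(r-\|x\|)_+$. Hence

$$
\Theta_{a,r}(x)=\sum_{J\subseteq\{1,\dots,K\}}(-1)^{K-|J|}\phi(x-a+r\mathbf 1_J).
$$

Half the signs are positive and half negative. Regarding demand systems as measures on cost vectors, we obtain from Lemma 1

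$$
\Big|\int\Theta_{a,r}\,d\mu-\int\Theta_{a,r}\,d\nu\Big|\le2^{K-1}\operatorname{err}(\nu).\tag{A4}
$$

**Lemma 2 (Few Tents).** Let $S\ne\emptyset$ and $X$ be finite subsets of a $d$-dimensional normed space, with $|S|\le H$. There is a linear combination $\psi$ of tents, with absolute coefficients summing to at most $(409^d+8)H$, such that $\psi=0$ on $S$ and $\psi\ge\frac12\operatorname{dist}(\cdot,S)$ on $X$.

*Proof.* Order $S$ farthest-first [7]. Thus $s_1$ is arbitrary, and $s_i$ is a point farthest from its predecessors, at distance $r_i$ from them. Put $r_1=\infty$. The $r_i$ are nonincreasing. We take $\psi$ to be the sum of the following functions, all nonnegative and zero on $S$.

*Balls.* For each $i\ge2$, choose a maximal $(r_i/12)$-separated subset of the closed ball of radius $17r_i$ about $s_i$. By comparison of volumes it has at most $409^d$ points. For each such point $y$, include $\Theta_{y,\operatorname{dist}(y,S)}$.

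*Rings.* For each $i$, list the distinct distances from $s_i$ to points of $S$ in increasing order, starting with 0. Append a fixed number exceeding $3\operatorname{diam}(S\cup X)$. Suppose that $r<R$ are consecutive entries, that $R>3r$, and that $s_i$ is the earliest point of the cluster $A=\{s\in S:\|s-s_i\|\le r\}$. Then include

$$
\big(\min\{\|x-s_i\|-r,\ R-\|x-s_i\|\}\big)_+=\big(\Theta_{s_i,R}-2\Theta_{s_i,(R+r)/2}+\Theta_{s_i,r}\big)(x).
$$

Each such cluster determines its ring and satisfies $\operatorname{diam}A<\operatorname{dist}(A,S\setminus A)$. Any two clusters are nested or disjoint. Otherwise, points $s\in A\cap A'$, $a\in A\setminus A'$ and $a'\in A'\setminus A$ would give $\|s-a\|<\|s-a'\|<\|s-a\|$. So there are fewer than $2H$ rings, and the bound on the coefficients follows.

Now let $x\in X$ with $\rho=\operatorname{dist}(x,S)>0$. Every point of $S$ is at distance less than $\rho/4$ from the initial segment $S'=\{s_i:r_i\ge\rho/4\}$. Choose $s_i\in S'$ with $\rho\le\|x-s_i\|<5\rho/4$.

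Suppose another point of $S'$ lies within $3\rho$ of $s_i$, and let $s_h$ be the later of the two. Then $\rho/4\le r_h\le3\rho$ and $\|x-s_h\|\le17\rho/4\le17r_h$. Some chosen point $y$ is therefore within $r_h/12\le\rho/4$ of $x$. Its tent has value at least $\rho-2\|x-y\|\ge\rho/2$ at $x$.

Otherwise, every point of $S$ is at distance less than $\rho/4$ or more than $11\rho/4$ from $s_i$. Among the nearer points only $s_i$ belongs to $S'$, so it is the earliest. Hence a ring about $s_i$ with $r<\rho/4$ and $R>11\rho/4$ was included. Its value at $x$ is at least $3\rho/4$. ∎

*Proof of Theorem 1.* Let $S$ and $X$ be the sets of cost vectors of $\nu$ and $\mu$, taken modulo constants. Form zones by assigning each customer of $\mu$ to a nearest point of $S$. Since $\int\psi\,d\nu=0$, (A1), Lemma 2 and (A4) give

$$
G_H\le\int\operatorname{dist}(x,S)\,d\mu\le2\int\psi\,d\mu\le2^K(409^{K-1}+8)H\operatorname{err}(\nu)\le818^KH\operatorname{err}(\nu).\qquad∎
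$$

### Reweighting

We use three known results.

**(N)** [12, Theorem 1]. For $d\ge2$, any $n$ points of $\mathbb R^d$ can be given signs whose sum over every orthant $\{x:x\le y\}$ is $O_d((\log2n)^{d-1/2})$ in absolute value. Repeated points are covered by canceling them in pairs. For $d=1$, alternating signs give the bound 1.

**(B)** [2]. If $B'\subset\mathbb R^{n+1}$ is an origin-symmetric convex body, then $\xi\mapsto|\xi|_2/\operatorname{vol}_n(B'\cap\xi^\perp)$ defines a norm.

**(RR)** [15, Theorem 6, special case]. There is an absolute constant $C_0$ with the following property. Let $B\subseteq\mathbb R^n$ be symmetric and convex with standard Gaussian measure at least $e^{-2n}$, and let $W$ be a subspace of dimension at least $n/4$. Then some $w\in C_0B\cap W\cap[-1,1]^n$ has at least $n/8$ coordinates equal to $\pm1$.

The next lemma combines the rounding argument of [10] with the passage to convex hulls in [3]. We include a proof of the form needed here.

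**Lemma 3 (Volume).** Let $\mathcal X$ be a finite set of vectors containing 0, and let $D>0$. Suppose every list of at most $n$ members of $\mathcal X$ has a signed sum of maximum norm at most $D$. Then for all $f_1,\dots,f_n\in\operatorname{conv}\mathcal X$, the body

$$
B=\Big\{w\in[-1,1]^n:\ \Big|\sum_iw_if_i\Big|_\infty\le D\Big\}
$$

has volume at least 1. If all $f_i\in\mathcal X$, then $B+\mathbb Z^n=\mathbb R^n$.

*Proof.* First let all $f_i\in\mathcal X$, and let $w\in2^{-j}\mathbb Z^n$ with $j\ge1$. Apply the hypothesis to the coordinates with odd numerator, and add $2^{-j}$ times the resulting signs. This moves $w$ into $2^{1-j}\mathbb Z^n$ by a vector in $2^{-j}B$. Repetition moves $w$ into $\mathbb Z^n$ by a vector in $B$. Thus the closed set $B+\mathbb Z^n$ is dense, so it is all of $\mathbb R^n$, and $\operatorname{vol}B\ge1$.

It remains to show that $1/\operatorname{vol}B$ is convex in each $f_i$ separately. Let $f_1=\theta f+(1-\theta)f'$ with $f\ne f'$. Define a symmetric convex body by

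$$
B'=\Big\{(s,s',w_2,\dots,w_n):\ |s+s'|\le1,\ |w_i|\le1,\ \Big|sf+s'f'+\sum_{i\ge2}w_if_i\Big|_\infty\le D\Big\}.
$$

Put $\xi=(1-\theta,-\theta,0,\dots,0)$. The map $w\mapsto(\theta w_1,(1-\theta)w_1,w_2,\dots,w_n)$ carries $B$ onto $B'\cap\xi^\perp$ and multiplies volume by $|\xi|_2$. By (B), $1/\operatorname{vol}B$ is convex in $\theta$. ∎

*Proof of Theorem 2.* For $l\in L$ put

$$
g_l(u)=\phi(a_L+p_l+u)-\phi(a_L+u),\qquad\text{so that }0\le g_l\le|p_l|_1.
$$

The function $\phi(c_l+u)$ differs from $\phi(a_L+u)+g_l(u)$ by a constant. If $\nu$ has demands $q'_l\ge0$ with the original zone totals, Lemma 1 therefore gives

$$
\operatorname{err}(\nu)\le2\sup_u\Big|\sum_l(q'_l-q_l)g_l(u)\Big|.\tag{A5}
$$

If $M<4$ or $G=0$, give each zone's whole demand to a customer with least $|p_l|_1$. By (A2) and (A5) the error is at most $2KG$, which suffices. Assume from now on that $M\ge4$ and $G>0$.

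*Reduction to orthants.* The $g_l$ are bounded, and they are affine on the cells of a common finite hyperplane arrangement. Every linear combination of them thus attains its extreme values on one fixed finite set $U$, obtained by taking a point from each minimal face. We regard functions of $u$ as vectors indexed by $U$.

Let $\mathcal X$ consist of 0 and the vectors

$$
\chi_{k,x}(u)=1[\,x_k-x_j\le u_j-u_k\text{ for all }j\ne k\,],\qquad x\in\mathbb R^K.
$$

For fixed $k$, these record whether a point of $\mathbb R^d$ lies in an orthant. Applying (N) to each $k$ separately shows that $\mathcal X$ satisfies the hypothesis of Lemma 3 with $D=C\lambda(n)$. Moreover, for $p\ge0$,

$$
\phi(x+p\mathbf 1_k+u)-\phi(x+u)=\int_0^p\chi_{k,\,x+t\mathbf 1_k}(u)\,dt .
$$

Moving from $a_L$ to $a_L+p_l$ one coordinate at a time shows that $g_l\in|p_l|_1\operatorname{conv}\mathcal X$.

*One step.* We remove customers by repeated partial coloring, a scheme used for graph sparsification in [14]. Start with $q'=q$. We maintain the zone totals and the equation $\sum_lq'_l|p_l|_1=KG$ given by (A2).

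Suppose $H+m$ customers have positive demand, where $m>M$. Let $h$ be the number of zones containing at least two of them. Then $h\le m$, and these zones contain $m+h$ of them. Fewer than $m/4$ customers have $q'_l|p_l|_1>4KG/m$. Leave those aside, and let $I$ consist of the rest of the $m+h$ customers. Then $n=|I|$ satisfies $h+3m/4\le n\le2m$.

For $l\in I$, the vector $f_l=m\,q'_lg_l/(4KG)$ lies in $\operatorname{conv}\mathcal X$. The body $B$ of Lemma 3 has volume at least 1 and lies in $[-1,1]^n$. Its Gaussian measure is therefore at least $(2\pi e)^{-n/2}\ge e^{-2n}$. Define $W\subseteq\mathbb R^I$ by

$$
\sum_{l\in I\cap L}w_lq'_l=0\quad\text{for each of the }h\text{ zones},\qquad\sum_{l\in I}w_lq'_l|p_l|_1=0.
$$

Its dimension is at least $3m/4-1\ge m/2\ge n/4$.

Take $w$ from (RR). After changing its sign if necessary, at least $n/16\ge m/22$ of its coordinates equal $-1$. Replace $q'_l$ by $(1+w_l)q'_l$ for $l\in I$. Demands stay nonnegative, the maintained equations still hold, and the excess $m$ falls to at most $21m/22$. The function $\sum_lq'_lg_l$ changes by at most $CG\lambda(2m)/m$ in maximum norm.

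*Summation.* Stop when $m\le M$. For $m\ge M$,

$$
\frac{\lambda(2m)}m\le C\,\frac{\lambda(M)}M\Big(\frac Mm\Big)^{1/2}.
$$

The values of $m$ at which steps were taken exceed $M$ and decrease geometrically. The total change is thus at most $CG\lambda(M)/M$, and (A5) completes the proof. ∎

### The logarithmic loss

For points $P_1,\dots,P_H\in\{1,\dots,H\}^d$ and $w\in\mathbb R^H$, put

$$
N_w(y)=\sum_{i:\,P_i\le y}w_i,\qquad y\in\{1,\dots,H\}^d.
$$

We need the following theorem.

**(W)** [16]. For each $A>0$ there is $\gamma_A>0$ such that, with probability at least $1-e^{-Am}$, every signing of $m$ independent uniform points of the unit square has an anchored rectangle with signed sum at least $\gamma_A(\log_2m)^{3/2}$ in absolute value.

**Lemma 4 (Packing).** Let $K\ge3$ and let $H$ be large. There are points $P_i$ and a set $\mathcal W\subseteq[0,1]^H$ with $|\mathcal W|\ge2^{H/4}$ such that

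$$
|N_w-N_{w'}|_\infty\ge\delta:=C^{-1}(\log H)^\beta\qquad\text{for distinct }w,w'\in\mathcal W.
$$

*Proof.* Let $d=2$. Draw $H$ uniform points and apply (W), with $A=8$, to every subset of size at least $H/8$. The total failure probability is at most $2^He^{-H}<1$. Fix a successful choice with distinct coordinates, and replace coordinates by their ranks. Let $\mathcal W$ be a binary code of minimum Hamming distance at least $H/8$. Greedy selection gives at least $2^{H/4}$ words, since a Hamming ball of radius $H/8$ has fewer than $2^{0.55H}$ elements. The difference of two words is a signing of at least $H/8$ points, as required.

Let $d\ge3$. Following [11], consider $T^{\otimes d}$, where $T$ is the $H\times H$ lower triangular matrix of ones. This is the incidence matrix of orthants and grid points. The $j$th singular value of $T$ is

$$
\Big(2\sin\frac{(2j-1)\pi}{4H+2}\Big)^{-1}\ge\frac H{\pi j}.
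$$

The number of positive integer $d$-tuples with product at most $x$ has order $x(\log x)^{d-1}$. Taking $x=CH/(\log H)^{d-1}\le H$ shows that the $H$th largest singular value $s$ of $T^{\otimes d}$ is at least $C^{-1}H^{d-1}(\log H)^{d-1}$.

By the Cauchy–Binet formula, the squares of the $H\times H$ minors sum to at least $s^{2H}$. There are at most $(eH^{d-1})^{2H}$ such minors. One of them therefore has absolute value at least $(4\delta)^H$, for a suitable constant in $\delta$. Let its columns be the points $P_i$.

The corresponding submatrix maps $[0,1]^H$ onto a set of volume at least $(4\delta)^H$. Cubes of side $2\delta$ centered at a maximal $\delta$-separated subset cover this set, so that subset has at least $2^H$ members. Let $\mathcal W$ be its preimage. ∎

*Proof of Theorem 3.* Take $H$ large enough that $8<\delta\le H$. Number the facilities $0,\dots,d$. Let $R\le H$ be a positive integer to be chosen, and put $b=4RH$ and $D=2b^{RH}$.

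For $w=(w^1,\dots,w^R)\in\mathcal W^R$ define a demand system $\mu_w$ with $H$ towns. Town $i$ has a customer with demand 1 and cost vector

$$
a_i=(0,\ 0,\ -DP_{i2},\dots,-DP_{id}).
$$

For each $r\le R$ it also has a *satellite* with cost vector $a_i+b^\tau\mathbf 1_1$ and demand $w_i^rb^{-\tau}$, where $\tau=(r-1)H+P_{i1}$. Satellites of demand zero are omitted. Geometric scales of this kind are also used in [9]. Adding a common constant would make all costs positive. Taking the towns as zones and using (A1) gives

$$
G_H\le|w|_1\le RH.\tag{A6}
$$

For $0\le t\le D/2$ and $y\in\{1,\dots,H\}^d$, set

$$
u(t,y)=\big(t,\ 0,\ D(y_2+\tfrac12),\dots,D(y_d+\tfrac12)\big).
$$

For $s\ge0$, the value $\phi(a_i+s\mathbf 1_1+u(t,y))$ equals $\min(s,t)$ if $P_{ij}\le y_j$ for all $j\ge2$. Otherwise it does not depend on $t$. For any demand system $\nu$ define

$$
\Delta_\nu(r,y)=\Phi_\nu\big(u(b^{(r-1)H+y_1},y)\big)-\Phi_\nu\big(u(b^{(r-1)H},y)\big).
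$$

In $\Delta_{\mu_w}(r,y)$, the coefficient of $w_i^{r'}$ lies in $[1-1/b,\,1]$ if $r'=r$ and $P_i\le y$, and in $[0,1/b]$ otherwise. The customers at the $a_i$ contribute nothing. Hence

$$
|\Delta_{\mu_w}(r,y)-N_{w^r}(y)|\le|w|_1/b.\tag{A7}
$$

This remains true for arbitrary $w\ge0$ and arbitrary demands at the $a_i$. Also, every surrogate $\nu$ for $\mu_w$ satisfies $|\Delta_\nu-\Delta_{\mu_w}|_\infty\le\operatorname{err}(\nu)$, by Lemma 1.

(a) Suppose each $\mu_w$ has a surrogate with at most $2H$ customers and error below $\delta/4$. By (A7), the resulting vectors $\Delta_\nu$ have maximum norm at most $2H$ and are pairwise at distance at least 1. There are at least $2^{RH/4}$ of them.

At most $H^{K+1}$ price vectors occur in the definition of $\Delta$. For a cost vector $x$, the cheapest facilities at all these prices are determined by comparing each difference $x_j-x_k$ with at most $H^{K+1}$ thresholds. There are at most $H^C$ patterns of outcomes. Within one pattern, the contribution to $\Delta$ of a customer with demand $q$ is linear in $(q,qx)$.

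All the vectors $\Delta_\nu$ therefore lie in a union of $H^{CH}$ subspaces of dimension at most $2H(K+1)$. By comparison of volumes, each subspace contains at most $(4H+1)^{2H(K+1)}$ of them. Thus $2^{RH/4}\le H^{CH}$, with $C$ independent of $R$.

This fails when $R$ is a sufficiently large multiple of $\log H$. For that $R$, some $\mu_w$ has $\sigma_{2H}\ge\delta/4$. Then $G_H\ge\sigma_{2H}>0$, and (A6) gives (a).

(b) Let $K=3$, and use only systems with $w^1=\dots=w^R=\omega\in\mathcal W$. Suppose each has a reweighted sample with at most $2H$ customers and error below $\delta/4$. Write the sample's satellite demands as $\tilde w_i^rb^{-\tau}$.

At $y=(H,H)$, the difference $\Phi(u(D/2,y))-\Phi(u(0,y))$ equals $|w|_1$ for the full system and $|\tilde w|_1$ for the sample. Hence $|\tilde w|_1\le2RH$. Two applications of (A7) now give

$$
|N_{\tilde w^r}-N_\omega|_\infty\le\delta/4+1\qquad\text{for every }r.
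$$

In particular $|\tilde w^r|_1\le2H$. For some $r$, the vector $\tilde w^r$ has at most $m=\lceil2H/R\rceil$ nonzero entries. We may assume $R\ge2$, so that $m\le H$.

By (N) and the last assertion of Lemma 3, these entries can be rounded to multiples of any $\eta\in(0,1]$, changing each by at most $\eta$ and changing $N_{\tilde w^r}$ by at most $C\eta(\log H)^{3/2}$. Fix a constant $\eta$ for which this is at most $\delta/8$. The rounded function is then at distance less than $\delta/2$ from $N_\omega$, so distinct $\omega$ give distinct rounded vectors.

Each rounded vector is $\eta$ times an integer vector with at most $m$ nonzero entries and $\ell_1$ norm at most $3H/\eta$. The number of these is at most

$$
\binom Hm2^m\binom{\lfloor3H/\eta\rfloor+m}{m}\le(2e^2R^2/\eta)^m.
$$

For a sufficiently large constant $R$ and all large $H$, this is less than $2^{H/4}$, a contradiction. So for some $\omega$ every such sample has error at least $\delta/4$. Theorem 2 then forces $G_H>0$, and (A6) gives (b). ∎

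### Bounded costs

*Proof of Theorem 4.* (a) Fix an integer $j_0\ge1$. We impose at most $C2^{j_0d}$ linear equations on new demands $q'\ge0$. The original demands will satisfy them, and every solution will have error at most $C2^{-j_0K}$. A basic solution then has at most $C2^{j_0d}$ positive entries. Taking the largest $j_0$ for which this is at most $H$ proves (a). If there is no such $j_0$, then $H$ is bounded, and any single customer serves, since its error is at most 2.

Put $E=\Phi_\nu-\Phi_\mu$. First require total demand 1, so that $E(u+t\mathbf 1)=E(u)$. Also require $E=0$ on $\{0,1\}^K$. Then $E=0$ on $\mathbb Z^K$. Indeed, if $u$ is integral with least entry 0, truncating its entries at 1 leaves $\phi(x+u)$ unchanged for $x\in[0,1]^K$.

*Reduction to mixed differences.* For $j\ge1$ let $h=2^{-j}$, and let $\nabla_k$ be the forward difference of step $h$ in $u_k$. Put

$$
D_j=\sup\{|\nabla_k\nabla_{k'}E(u)|:\ k\ne k',\ u\in h\mathbb Z^K\}.
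$$

Given $u\in h\mathbb Z^K$, let $J$ index its coordinates that are odd multiples of $h$. Then $u\pm h\mathbf 1_J\in2h\mathbb Z^K$, and

$$
2E(u)-E(u+h\mathbf 1_J)-E(u-h\mathbf 1_J)=E(u+h\mathbf 1)-E(u+h\mathbf 1_J)-E(u+h\mathbf 1_{J^c})+E(u).
$$

The right side telescopes into $|J||J^c|$ mixed differences. Induction on $j$ and continuity give

$$
\sup|E|\le K^2\sum_{j\ge1}D_j.\tag{A8}
$$

*Mixed differences as box masses.* Let $\mu_{jk}$ be the image of the product of $\mu$ with Lebesgue measure on $[0,h)$ under the map

$$
(x,s)\mapsto Y=(x_i-x_k-s)_{i\ne k}.
$$

It has mass $h$, is carried by $(-2,2]^d$, and is linear in the demands. Define $\nu_{jk}$ likewise. Substituting $t=x_k+u_k+s$ in (A3) shows that

$$
\nabla_k\nabla_{k'}\Phi_\mu(u)=\mu_{jk}\big\{Y:\ u_k-u_{k'}-h<Y_{k'}\le u_k-u_{k'},\ \ Y_i>u_k-u_i\text{ for }i\ne k,k'\big\}.
$$

Call an interval *dyadic* if it arises from $(-2,2]$ by repeated halving. A dyadic box has *shape* $\alpha\in\{0,\dots,j+2\}^{K-2}$ if its side in direction $k'$ has length $h$ and its other sides have lengths $2^{\alpha_i}h$. The boxes of shape $\alpha$ partition $(-2,2]^d$ into

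$$
n_{j\alpha}=4^d\,2^{jd-|\alpha|}
$$

pieces, where $|\alpha|=\sum_i\alpha_i$. Within $(-2,2]$, each half-line above is a disjoint union of dyadic intervals of distinct lengths, all at least $h$. Hence, within $(-2,2]^d$, the displayed set is a disjoint union of boxes with at most one of each shape.

*The remaining equations.* As in sparse-grid quadrature, we let the tolerance depend on scale and shape:

$$
\delta_{j\alpha}=2^{-j_0K}\,2^{-(|j-j_0|+|\alpha|)/(4K)}.
$$

For each $(j,k,k',\alpha)$, divide the boxes into bundles. A box of $\mu_{jk}$-mass at least $\delta_{j\alpha}$ is a bundle by itself. Collect the others greedily, closing a bundle as soon as its mass reaches $\delta_{j\alpha}$. Every bundle is then a single box or has mass at most $2\delta_{j\alpha}$, and at most one has mass below $\delta_{j\alpha}$.

Require $\nu_{jk}$ and $\mu_{jk}$ to agree on every bundle. Their total masses already agree, so at most $\min(n_{j\alpha},\,h/\delta_{j\alpha})$ equations are needed. By nonnegativity, the two measures then differ by at most $2\delta_{j\alpha}$ on each box. Hence $D_j\le2\sum_\alpha\delta_{j\alpha}$. Now (A8) and Lemma 1 give $\operatorname{err}(\nu)\le C2^{-j_0K}$.

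To count the equations, put $i=j-j_0$. Then

$$
n_{j\alpha}=4^d\,2^{j_0d}\,2^{id-|\alpha|},\qquad h/\delta_{j\alpha}=2^{j_0d}\,2^{-i+(|i|+|\alpha|)/(4K)}.
$$

Over $i\le0$ and all $\alpha$, the first expression sums to at most $C2^{j_0d}$. For $i>0$, bound the minimum of the two by their geometric mean with weight $1/(2K)$ on the first. This mean is at most

$$
C\,2^{j_0d}\,2^{-i/4-|\alpha|/(4K)},
$$

which also sums to at most $C2^{j_0d}$. There are fewer than $K^2$ pairs $(k,k')$, so (a) follows.

(b) Number the facilities $0,\dots,d$ and put $n=\lceil(2H)^{1/d}\rceil$. Give equal demands to the cost vectors $(0,x)$ with $x\in\{1/n,2/n,\dots,1\}^d$.

Take any partition into at most $H$ zones. A zone mean is at maximum-norm distance less than $1/(2n)$ from at most one customer. Customers holding at least half the demand therefore satisfy

$$
\|c_l-a_L\|\ge|c_l-a_L|_\infty\ge\frac1{2n}.\tag{A9}
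$$

By (A2), $G_H\ge1/(4Kn)$. This is the first assertion, and Theorem 1 gives the third.

For the second, let $\nu$ be the pro rata aggregate. Fix $j\ge1$, and set $u_0=t\in[0,1]$, $u_j=0$, and all other prices equal to 1. Then

$$
\Phi_\nu(u)-\Phi_\mu(u)=\sum_L\sum_{l\in L}q_l\big[\min(a_{Lj},t)-\min(c_{jl},t)\big].
$$

This vanishes at $t=0$, and its integral over $0\le t\le1$ is $\frac12\sum_L\sum_{l\in L}q_l(c_{jl}-a_{Lj})^2$. By (A9), these integrals sum over $j$ to at least $1/(16n^2)$. Lemma 1 gives $\operatorname{err}(\nu)\ge1/(16dn^2)$. ∎
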